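# Efficient Measurements for Semiparametric Incoherent Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum limit to imaging an unknown incoherent object is known mainly through scaling laws and numerics, because the tangent space of the model has infinite dimension and infinite codimension. We describe this space for one-dimensional imaging of weak sources through a Gaussian or a hard aperture, for every source density supported in a bounded interval $[-\Delta,\Delta]$. Beyond the first $n$ coherent modes, it agrees with the space of tridiagonal matrices up to an error $O(\Delta/\sqrt n)$ or $O(\Delta/n)$, respectively, uniformly in the object. The generalized Helstrom bound for any linear parameter thereby reduces, with a controlled relative error, to a finite-dimensional minimization. In the same setting, adaptive mode sorting asymptotically attains the bound for each moment. One receiver matched to a small object serves all linear parameters within a factor $2+O(\Delta)$, which is optimal for single-photon measurements. For the Gaussian aperture, spatial-mode demultiplexing in the Hermite-Gaussian basis is inefficient for every even moment above the second, and it loses a factor of at least $4^{j-o(j)}$ at order $2j$. In the small-object limit, we obtain the exact leading term of the bound for every moment, in any dimension and for a broad class of symmetric apertures.

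## I. Introduction

Tsang, Albarelli, and Datta [1] showed that the precision of a quantum experiment with infinitely many unknowns is limited by the projection of an influence operator onto a tangent space. The resulting generalized Helstrom bound (GHB) is tractable when the tangent space or its orthocomplement has low dimension. Incoherent imaging falls in neither case. Reference [1] could therefore give only lower bounds on its GHB, and it left open whether spatial-mode demultiplexing (SPADE) [2,3] is exactly efficient for any moment above the second. The underlying question is which measurement extracts all the available information about a general object.

The partial answers are as follows. SPADE is efficient for the second moment when the aperture is Gaussian [4]. Zhou and Jiang [5] found it optimal in one dimension among measurements that stay fixed as the object shrinks. Its error has the optimal scaling with object size [6,7]. Tan and Tsang [8] observed numerically a gap between SPADE and their quantum bounds from the fourth moment onward, but could not tell whether the measurement or the bound was responsible. They also posed the prefactor of the scaling law as an open problem. Recent accounts [9,10] still rely on scaling laws and numerics for these questions. Other work has optimized mode sorters numerically [11], treated parametric objects [12], and studied the Fourier components of wide scenes [13].

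Here we analyze the tangent space itself, for one-dimensional objects of bounded support seen through a Gaussian or a hard aperture. No smoothness of the object is needed. Our starting point is that the kernel of an operator orthogonal to all the scores can be divided by $x-y$. This division yields a complete set of antiscores, which implies that the GHB for each moment is attainable. A quantitative form of the same division shows that the scores are nearly tridiagonal on the high eigenmodes of the state, and on all of them if the object is small.

We then answer the question of Ref. [1] in the negative for the SPADE estimators considered there, and we compute the prefactor sought in Ref. [8]. The latter calculation also covers two-dimensional imaging through a circular aperture.

## II. Preview of the results

Suppose that $N$ photons arrive from a source density $F$ on $[-\Delta,\Delta]$, through one of the two apertures, and that we wish to estimate $\beta=\int bF\,dx$. The mean-square error of an unbiased measurement obeys $\mathsf E\ge\tilde{\mathsf H}/N$, where $\tilde{\mathsf H}$ is the GHB.

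Let $\lambda_0\ge\lambda_1\ge\cdots$ be the weights of the coherent modes of the light [14], and let $\phi_k$ be their normalized profiles on the object. If $\Delta$ is below an absolute constant, every parameter with a finite bound has an expansion

$$b-\beta=\sum_{k\ge0}A_k\phi_k^2+2\sum_{k\ge1}B_k\phi_k\phi_{k-1},\tag{2.1}$$

and, uniformly in $b$ and $F$,

$$\tilde{\mathsf H}=[1-O(\Delta^2)]\left[\sum_{k\ge0}\frac{A_k^2}{\lambda_k}+\sum_{k\ge1}B_k^2\Big(\frac1{\lambda_k}+\frac1{\lambda_{k-1}}\Big)\right].\tag{2.2}$$

Almost all the information thus lies in the populations of the coherent modes and the coherences between neighbors. For a larger object, one must add a finite block of low modes.

For the moments $\beta_\mu=\int x^\mu F\,dx$, let $P_j$ be the monic orthogonal polynomial of degree $j$ for $F$, and let $s_j$ be the sum of its zeros. As an object of fixed shape shrinks,

$$\tilde{\mathsf H}_{2j}\sim c_j\int(P_j^2+s_j^2P_{j-1}^2)F\,dx,\qquad \tilde{\mathsf H}_{2j-1}\sim\frac{c_j}4\int P_{j-1}^2F\,dx.\tag{2.3}$$

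Here $c_j=4^jj!$ for the Gaussian aperture and $c_j=(2j+1)!!\,(2j-1)!!$ for the hard one. The corresponding SPADE error for order $2j$ is $c_j\int x^{2j}F\,dx$ per photon [3,8].

The difference has a simple cause. A SPADE mode responds to a point source at $x$ with amplitude proportional to $x^j$, so all its zeros sit on the axis. Spreading the zeros over the object preserves the highest-order signal and lets in far fewer photons. For a uniform object, this reduces the error by the factor $\binom{2j}{j}^2/4^j\sim4^j/(\pi j)$.

Section III sets up the formalism. Section IV finds the antiscores and proves attainability. Section V establishes the tridiagonal structure, and Sec. VI treats the moments.

## III. Kernel picture of incoherent imaging

### A. The model

As in Ref. [1, Sec. VI C], the sources are weak, and each photon is independently in the state

$$\rho=\int dx\,F(x)|\psi_x\rangle\langle\psi_x|,\qquad |\psi_x\rangle=e^{-i\hat\xi x}|\psi_0\rangle,\tag{3.1}$$

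where $\hat\xi$ is the spatial-frequency operator. The true $F$ is any probability density supported in $[-\Delta,\Delta]$, and $b\in\mathcal L\equiv L^2(F)$. The norm of $\mathcal L$ is written $\|\cdot\|_F$.

Let $q$ be the density of $\hat\xi$ in the state $\psi_0$, and put $\Gamma(x-y)=\langle\psi_x|\psi_y\rangle$. Except in Sec. VI B, we consider two apertures, each with an exponent $\gamma$:

- **Gaussian:** $\psi_0(x)=(2\pi)^{-1/4}e^{-x^2/4}$, $\Gamma(x)=e^{-x^2/8}$, and $\gamma=1/2$. Here $\psi_x$ is a coherent state, with $a\psi_x=(x/2)\psi_x$.
- **Hard:** $\psi_0(x)=\sin x/(\sqrt\pi x)$, $\Gamma(x)=\sin x/x$, and $\gamma=1$.

### B. Hilbert spaces for modes and operators

Let $\mathcal K$ be the closed real span of the $\psi_x$, with norm $\|\cdot\|$. We identify $f\in\mathcal K$ with the function $f(x)=\langle f|\psi_x\rangle$. By the Bargmann and Paley-Wiener theorems [15], $\mathcal K$ consists of the entire functions, real on $\mathbb R$, for which

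$$\|f\|^2=\int|f(z)|^2\,\omega(dz)<\infty.\tag{3.2}$$

For the Gaussian aperture, $\omega(dz)=e^{-(\operatorname{Im}z)^2/2}d^2z/(4\pi)$ on $\mathbb C$. For the hard aperture, $\omega(dx)=dx/\pi$ on $\mathbb R$, and $f$ must also have exponential type at most one.

The restriction map $\mathcal K\to\mathcal L$ is injective by analyticity. It has dense range, because a $g$ orthogonal to the range makes the Fourier transform of $gF$ vanish on an interval. Also $\|f\|_F^2=\langle f|\rho|f\rangle$. Hence $\rho$ has eigenvalues $\lambda_0\ge\lambda_1\ge\cdots>0$, its eigenvectors $e_k$ form an orthonormal basis of $\mathcal K$, and the functions $\phi_k=e_k/\sqrt{\lambda_k}$ form an orthonormal basis of $\mathcal L$. This is the double orthogonality familiar from prolate spheroidal functions [16].

Operators carry the inner product $\langle h,g\rangle_\rho=\operatorname{tr}\rho(hg+gh)/2$. A purely imaginary Hermitian matrix in the basis $\{e_k\}$, with finitely many nonzero entries, has zero mean in every $\psi_x$. All scores are therefore real, and we may work in the space $\mathcal Y$ of real symmetric matrices with

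$$\|h\|_\rho^2=\sum_{k,l}\lambda_lh_{kl}^2=\int\|h(\cdot,y)\|^2F(y)\,dy<\infty.\tag{3.3}$$

Here $h(x,y)=\sum h_{kl}e_k(x)e_l(y)$ is the kernel of $h$, equal to $\langle\psi_x|h|\psi_y\rangle$ when $h$ is bounded. Thus $\mathcal Y$ is the space of symmetric kernels in $\mathcal K\otimes\mathcal L$, and we write $\|\cdot\|_\rho$ for the norm of this whole tensor product. The map

$$(\mathsf Dh)(y)=h(y,y)$$

is a contraction from $\mathcal Y$ to $\mathcal L$.

### C. Generalized Helstrom bound

For a bounded $g$ of zero mean, the tilt submodel $(1+tg)F$ has score $\mathsf D^*g$. Moreover $\mathsf D^*1=I$. If $\mathcal T$ is the closed span of the tilt scores, then

$$\mathcal Y=\mathcal M\oplus\mathcal N,\qquad \mathcal M\equiv\mathcal T\oplus\mathbb RI,\qquad\mathcal N\equiv\ker\mathsf D.\tag{3.4}$$

Section IV shows that other submodels do not enlarge $\mathcal T$. The GHB is

$$\tilde{\mathsf H}=\min\{\|\delta\|_\rho^2:\mathsf D\delta=b-\beta\}=\min\{\|h\|_\rho^2:\mathsf Dh=b\}-\beta^2,\tag{3.5}$$

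with $\min\emptyset=\infty$. The minimizer $\delta_{\rm eff}$ is the unique solution in $\mathcal T$. Every locally unbiased measurement of $N$ photons, collective or not, satisfies $\mathsf E\ge\tilde{\mathsf H}/N$ [1, Theorem 3 and Corollary 3].

### D. Division

Let $\mathcal K_1=\{u\in\mathcal K:xu\in\mathcal K\}$, a dense subspace of $\mathcal K$. We use the following standard property of these spaces of entire functions [15].

**Lemma 1.** *Let $y\in\mathbb R$. If $f\in\mathcal K$ and $f(y)=0$, then $f/(x-y)\in\mathcal K_1$. Every $u\in\mathcal K_1$ satisfies $\|u\|\le\|(x-y)u\|$.*

*Proof.* The first claim follows from Eq. (3.2). For the Gaussian aperture, multiplication by $x$ is $2a^\dagger$, so $\|(x-y)u\|^2=4\|u\|^2+\|(2a-y)u\|^2$. For the hard aperture, translate to $y=0$. The Fourier transform of $u$ then lies in $H_0^1(-1,1)$, and Wirtinger's inequality gives $\|xu\|\ge(\pi/2)\|u\|$. ∎

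With the norm $\|xu\|$, the space $\mathcal K_1$ is therefore a Hilbert space, isometric to the hyperplane $\{f\in\mathcal K:f(0)=0\}$.

## IV. Antiscores and attainability

### A. A complete set of antiscores

For $u,w\in\mathcal K_1$, define

$$R[u,w](x,y)=(x-y)\,[u(x)w(y)-w(x)u(y)].\tag{4.1}$$

This is a symmetric operator of rank at most four, and it depends continuously on $u,w\in\mathcal K_1$. Its mean is zero for every object.

**Theorem 1.** *The operators $R[u,w]$ span a dense subspace of $\mathcal N$.*

*Proof.* Let $h\in\mathcal N$. By Lemma 1, $Y(\cdot,y)=h(\cdot,y)/(x-y)$ belongs to $\mathcal K_1$ for almost every $y$, and

$$\|xY(\cdot,y)\|\le(1+\Delta)\|h(\cdot,y)\|.$$

Hence $Y\in\mathcal K_1\otimes\mathcal L$. It is antisymmetric in $\mathcal L\otimes\mathcal L$, since $h$ is symmetric and the set $\{x=y\}$ has measure zero.

The restriction $\mathcal K_1\to\mathcal L$ is compact and injective, with dense range. Its singular vectors $u_k$ form an orthogonal basis of both spaces. Thus $Y=\sum Y_{kl}u_k\otimes u_l$ with $Y_{kl}=-Y_{lk}$, and the square partial sums converge in $\mathcal K_1\otimes\mathcal L$. Multiplication by $x-y$ is bounded from this space to $\mathcal K\otimes\mathcal L$. It maps the partial sums to linear combinations of the $R[u_k,u_l]$, and these converge to $h$. ∎

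The score $S$ of any submodel $\sigma$ satisfies $\langle S,R[u,w]\rangle_\rho=\partial\operatorname{tr}\sigma R[u,w]=0$. By Theorem 1, $S\in\mathcal T$, so $\mathcal T$ is the full tangent space. Since polynomials are dense in $\mathcal L$, the bounds from polynomial tilts of increasing degree converge to the GHB. This convergence was left unproved in Ref. [8].

### B. An efficient measurement

Equation (3.5) imposes unbiasedness only at the true state. Theorem 1 lets us impose it at all states without increasing the infimum. We combine this with the usual two-step strategy [17].

**Theorem 2.** *Let $b$ be a polynomial and let $\Delta$ be given. There is a two-step measurement of individual photons that is unbiased for every density $F$ on $[-\Delta,\Delta]$ and satisfies $N\mathsf E\to\tilde{\mathsf H}$ at every such $F$.*

*Proof.* Choose a real even $\Gamma_*$ with $\Gamma_*(0)=1$ whose Fourier transform is smooth and compactly supported in $(-1,1)$. Set

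$$h_0(x,y)=b\Big(\frac{x+y}2\Big)\Gamma_*(x-y).$$

List as $h_1,h_2,\dots$ the kernels obtained by adding to $h_0$ rational combinations of the $R[u,w]$, with $u,w$ in a countable dense subset of $\mathcal K_1$. This list does not depend on $F$.

The rule $h_i\psi_y=h_i(\cdot,y)$ defines a real symmetric operator on the span of the linearly independent vectors $\psi_y$. It has a self-adjoint extension by von Neumann's theorem on operators that commute with a conjugation [18]. Measuring that extension gives mean $\beta$ and second moment

$$v_i=\int\|h_i(\cdot,y)\|^2F(y)\,dy.$$

By Theorem 1, $\inf_iv_i=\tilde{\mathsf H}+\beta^2$.

Each function $\|h_i(\cdot,y)\|^2$ is continuous. On $[-\Delta,\Delta]$ it is a uniform limit of trigonometric sums with frequencies in $(-1,1)$, because a measure annihilating all such sums has a vanishing Fourier transform. The Fourier transform of $|\psi_0|^2$ is nonzero at these frequencies, so direct imaging provides bounded unbiased estimators for the means of the sums. Hence, for each $M$, enough direct-imaging photons yield estimates with

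$$\mathbb E\max_{i\le M}|\check v_i-v_i|\le1/M\quad\text{for all }F.$$

Spend $\lceil\sqrt N\rceil$ photons in this way, letting $M\to\infty$ sufficiently slowly. Select the $i\le M$ with the smallest $\check v_i$, measure $h_i$ on the remaining photons, and report the sample mean. The result is unbiased for each selected $i$, and

$$(N-\lceil\sqrt N\rceil)\,\mathsf E\le\min_{i\le M}v_i+\frac2M-\beta^2\longrightarrow\tilde{\mathsf H}.$$

The GHB gives the reverse inequality. ∎

A projective measurement of one photon is a passive mode transformation followed by photon counting. Each moment can thus be estimated at the quantum limit with linear optics, whatever the object size.

## V. Tridiagonal structure of the tangent space

### A. Localization of the coherent modes

Let $V_k=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Let $E_k$ be the projection onto $V_k$, which is orthogonal in both $\mathcal K$ and $\mathcal L$, and put $E_k^\perp=1-E_k$. The next lemma improves Lemma 1 on the high modes. It holds because those modes are concentrated far from the object.

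**Lemma 2.** *If $m\ge1$ and $\Delta\le m^\gamma/24$, then for all $u\in\mathcal K_1$ and $|y|\le\Delta$,*

$$\|E_m^\perp u\|\le27\,m^{-\gamma}\|(x-y)u\|.\tag{5.1}$$

*Proof.* See Appendix A. ∎

### B. The structure theorem

For $n\ge0$, split the entries $h_{kl}$ of a matrix by three orthogonal projections on $\mathcal Y$:

- $\mathsf B_n$ keeps the block $k,l<n$.
- $\mathsf J_n$ keeps the entries outside the block with $|k-l|\le1$.
- $\mathsf O_n$ keeps the entries outside the block with $|k-l|\ge2$.

**Theorem 3.** *There is an absolute constant $C$ such that, for either aperture, every $\Delta$, every density $F$ on $[-\Delta,\Delta]$, and every $n\ge0$,*

$$\|\mathsf O_nS\|_\rho\le\eta_n\|S\|_\rho\quad(S\in\mathcal M),\qquad \|\mathsf J_nR\|_\rho\le\eta_n\|R\|_\rho\quad(R\in\mathcal N),\tag{5.2}$$

*where $\eta_n=C\Delta/(n+1)^\gamma$.*

*Proof.* See Appendix B. ∎

In particular, the projection onto $\mathcal M$ differs from the projection $\mathsf J_0$ onto tridiagonal matrices by a compact operator of norm at most $C\Delta$. The proof gives $C<2\times10^4$, and we have not tried to optimize it.

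**Corollary 1.** *Suppose that $\eta_n<1$. Let $\mathsf H_n$ be the minimum of $\|\delta\|_\rho^2$ subject to $\mathsf D\delta=b-\beta$ and $\mathsf O_n\delta=0$. For every $b\in\mathcal L$,*

$$(1-\eta_n^2)\,\mathsf H_n\le\tilde{\mathsf H}\le\mathsf H_n.\tag{5.3}$$

*Each admissible $\delta$ is determined by its block $\mathsf B_n\delta$, so the minimization is finite-dimensional.*

*Proof.* The second inequality is immediate. For the first, we may assume $\tilde{\mathsf H}<\infty$. Let $\Pi_{\mathcal N}$ project onto $\mathcal N$. By Eq. (5.2), $G=\mathsf O_n\Pi_{\mathcal N}\mathsf O_n\ge1-\eta_n^2$ on the range of $\mathsf O_n$. The antiscore $R=\Pi_{\mathcal N}G^{-1}\mathsf O_n\delta_{\rm eff}$ therefore satisfies

$$\mathsf O_nR=\mathsf O_n\delta_{\rm eff},\qquad\|R\|_\rho^2\le\frac{\eta_n^2}{1-\eta_n^2}\tilde{\mathsf H}.$$

Hence $\delta_{\rm eff}-R$ is admissible, and its squared norm is $\tilde{\mathsf H}+\|R\|_\rho^2\le\tilde{\mathsf H}/(1-\eta_n^2)$.

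Two admissible operators with the same block differ by some $R\in\mathcal N$ with $R=\mathsf J_nR$. Equation (5.2) forces $R=0$. ∎

When $C\Delta<1$ we may take $n=0$. A parameter with a finite bound then has exactly one tridiagonal influence operator,

$$\delta=\sum_kA_k\,\phi_k\otimes\phi_k+\sum_kB_k(\phi_k\otimes\phi_{k-1}+\phi_{k-1}\otimes\phi_k).$$

This proves Eqs. (2.1) and (2.2).

### C. One receiver for all parameters

The measurement in Theorem 2 is designed for one parameter, whereas forming an image requires many. For a single-photon POVM $M$, define the loss $\mathsf L(M)$ as the infimum of the numbers $L$ with the following property: every $b\in\mathcal L$ with finite $\tilde{\mathsf H}$ has a locally unbiased estimator, based on $M$, whose variance per photon is at most $L\tilde{\mathsf H}$. The POVM may depend on the true $\rho$, but not on $b$.

**Corollary 2.** *With constants independent of $F$,*

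$$\inf_M\mathsf L(M)\le C'(1+\Delta)^{1/\gamma}\ \text{ for all }\Delta,\qquad \inf_M\mathsf L(M)=2+O(\Delta)\ \text{ as }\Delta\to0.$$

*Proof.* See Appendix C. ∎

The receiver for a small object sorts the coherent modes and interferes neighboring ones. It resembles the interferometric form of SPADE [3], with modes matched to the state in place of modes fixed by the aperture.

The lower bound of two is the known trade-off between centroid and width [19]. The corollary shows that adding all the other parameters costs nothing further to leading order. The Holevo bound does not detect this trade-off, since it equals the GHB for a real model [20].

## VI. Moment estimation

### A. The inefficiency of SPADE

For the Gaussian aperture, SPADE measures $a^\dagger a$. The estimator of $\beta_{2j}$ used in Ref. [1], which is efficient for those data [4], corresponds to the observable $4^ja^{\dagger j}a^j$. Denote its error by $\mathsf E_{2j}$.

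**Theorem 4.** *For the Gaussian aperture and every density $F$ on $[-\Delta,\Delta]$, we have $N\mathsf E_{2j}>\tilde{\mathsf H}_{2j}$ for all $j\ge2$. Moreover, for $j\ge1$,*

$$N\mathsf E_{2j}\ge4^jj!\,\beta_{2j},\qquad\tilde{\mathsf H}_{2j}\le16\,j!\,\Delta^{2j}e^{4\Delta\sqrt j},\tag{6.1}$$

*and consequently*

$$\liminf_{j\to\infty}\big(N\mathsf E_{2j}/\tilde{\mathsf H}_{2j}\big)^{1/j}\ge4.$$

*Proof.* See Appendix D. ∎

The upper bound in Eq. (6.1) is met by an observable that depends only on $j$ and $\Delta$. Knowing the extent of the object is therefore enough to obtain the exponential gain. The dependence on $\Delta$ also explains why the result is consistent with Ref. [5].

### B. Exact subdiffraction bounds

In this subsection $x\in\mathbb R^d$. We assume that $q$ is even and has a finite exponential moment. We also assume that it is continuous and positive on a connected open set $\Omega$ and zero elsewhere. Gaussian, rectangular, and circular apertures qualify.

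The constructions of Secs. III B and III C carry over, with Eq. (3.2) replaced by

$$f(x)=\int_\Omega e^{i\xi\cdot x}\hat f(\xi)\,d\xi,\qquad\|f\|^2=\int_\Omega\frac{|\hat f|^2}{q}\,d\xi,$$

and $\tilde{\mathsf H}$ is defined by Eq. (3.5). For a homogeneous polynomial $p$ of degree $j$, define the Hilbert norm

$$\|p\|_q=\min\{\|f\|:f\in\mathcal K,\ f(x)=p(x)+O(|x|^{j+1})\}.\tag{6.2}$$

Let $b\neq0$ be homogeneous of degree $\mu\ge1$, and put $j=\lceil\mu/2\rceil$. Call a polynomial $p(x,y)$ *admissible* if it is symmetric, has degree at most $j$ in each of $x$ and $y$, and satisfies $p(x,x)=b(x)$. Let $p_{\rm top}$ be its part of degree exactly $j$ in $x$.

**Theorem 5.** *Let $F(x)=\Delta^{-d}F_1(x/\Delta)$ for a fixed compactly supported density $F_1$. Then*

$$\lim_{\Delta\to0}\frac{\tilde{\mathsf H}}{\Delta^{2\lfloor\mu/2\rfloor}}=\kappa\equiv\min_{p\ \rm admissible}\int\|p_{\rm top}(\cdot,y)\|_q^2\,F_1(y)\,dy>0.\tag{6.3}$$

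*The limit is approached by observables that are unbiased for every compactly supported object.*

*Proof.* See Appendix E. ∎

The minimization is simplified by the following fact. Adding

$$(x_i-y_i)(x^\alpha y^\nu-x^\nu y^\alpha),\qquad|\alpha|=j-1,\quad|\nu|\le j-2,\tag{6.4}$$

preserves admissibility and adds $x_ix^\alpha y^\nu$ to $p_{\rm top}$. The terms of $p_{\rm top}$ with degree at most $j-2$ in $y$ are therefore free.

*One dimension.* Write $p_{\rm top}=x^jt(y)$. Up to the free terms, $t=y^j$ if $\mu=2j$, and $t=y^{j-1}/2$ if $\mu=2j-1$. The minimizers are $P_j+s_jP_{j-1}$ and $P_{j-1}/2$, formed with the orthogonal polynomials of $F_1$. This gives Eq. (2.3), with

$$c_j=\|x^j\|_q^2=\frac{j!^2}{\int\tilde P_j^2\,q\,d\xi},$$

where $\tilde P_j$ is the monic orthogonal polynomial for $q$. The norms of the $P_j$ already appear in the lower bound of Ref. [6], as diagonal entries of a Cholesky factor. That bound has $\int\xi^{2j}q\,d\xi$ in the denominator and is generally not tight.

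For a uniform object and the hard aperture, we can compare with the prefactors fitted over a range of finite sizes in Ref. [8, Table II].

| $\mu$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Exact $\kappa$ | 3/4 | 1 | 15/4 | 4 | 35 | 36 | 567 |
| Fit in Ref. [8] | 0.75 | 0.91 | 3.6 | 4.0 | 36 | 38 | 590 |
| Limiting ratio of SPADE to GHB | 1 | 1 | 1 | 9/4 | 9/4 | 25/4 | 25/4 |

The gap seen in those numerics is therefore due to the measurement.

*A disk seen through a circular aperture.* Let $F_1$ and $q$ be uniform on the unit disk, let $b=|x|^{2j}$, and put $z=x_1+ix_2$. The monomials $m_r=z^r\bar z^{j-r}$, $0\le r\le j$, have $\|m_r\|_q^2=4^jj!^2(j+1)$. The monic Zernike polynomial with leading term $m_r$ has mean square $\binom jr^{-2}/(j+1)$.

By rotational averaging, the part of $p$ with degree $j$ in both variables may be taken as $\sum_rt_rm_r(x)\overline{m_r(y)}$ with $\sum_rt_r=1$. Minimizing over the $t_r$ and the free terms gives

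$$\kappa=\frac{4^jj!^2}{\sum_r\binom jr^2}=\frac{4^jj!^2}{\binom{2j}j}.$$

Summing the counts in the Zernike modes of order $j$ gives the prefactor $4^jj!^2/(j+1)$. This exceeds the quantum limit by a factor equal to the $j$th Catalan number.

## VII. Conclusion

For one-dimensional objects of bounded support and the two standard apertures, we have found a complete set of antiscores, shown that the GHB for each moment is attainable, and identified the tangent space up to a compact correction that vanishes with the object size. The natural basis for imaging is the coherent-mode basis of the light. For a small object it is close to the SPADE basis, yet the small difference is worth an exponential factor in high-order moment estimation.

Several questions remain. Theorem 3 does not describe the first $O(\Delta^{1/\gamma})$ modes of a large object, and its constant is too large for direct numerical use. The receiver of Corollary 2 presupposes the coherent modes, and we have not bounded the cost of learning them. In two dimensions we have treated only the small-object limit, since division by $x-y$ is no longer unique there.

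## Appendix A: Proof of Lemma 2

The monic orthogonal polynomials $P_j$ of $F$ have their zeros in $[-\Delta,\Delta]$. Their minimality gives $\|P_{j+1}\|_F\le\|xP_j\|_F\le\Delta\|P_j\|_F$.

Interpolate the entire vector-valued function $\psi_z$ at the zeros of $P_m$, and expand the interpolant in the $P_j$:

$$\psi_z=\sum_{j<m}P_j(z)\chi_j+P_m(z)\zeta(z).$$

The Hermite-Genocchi formula for the divided difference $\zeta$ gives

$$\|\zeta(z)\|\le r(z)\equiv\frac1{m!}\Big(\int\xi^{2m}e^{2|\xi\operatorname{Im}z|}q\,d\xi\Big)^{1/2}.$$

The interpolant takes values in a subspace of dimension $m$. Among such subspaces, $V_m$ minimizes the mean squared distance to $\psi_x$. Hence

$$\int\|E_m^\perp\psi_x\|^2F\,dx\le r(0)^2\|P_m\|_F^2.$$

The triangle inequality and the orthogonality of the $P_j$ now give

$$\sum_{j<m}\|P_j\|_F^2\,\|E_m^\perp\chi_j\|^2\le4r(0)^2\|P_m\|_F^2,$$

so $\|E_m^\perp\chi_j\|\le2r(0)\Delta^{m-j}$. Since $|P_j(z)|\le(|z|+\Delta)^j$, we obtain a bound that does not involve $F$:

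$$\|E_m^\perp\psi_z\|\le2r(z)(|z|+2\Delta)^m.\tag{A1}$$

Put $L=m^\gamma/12\ge2\Delta$, and let $z\in\operatorname{supp}\omega$ with $|z|\le L$. For the hard aperture, $r(z)\le(e/m)^m$. For the Gaussian aperture, $\int\xi^{4m}q\le m^{2m}$ and $\int e^{4L|\xi|}q\le2e^{2L^2}$, so the Cauchy-Schwarz inequality gives $r(z)\le2^{1/4}e^{L^2/2}(e/\sqrt m)^m$. In both cases the right side of Eq. (A1) is at most $3\cdot2^{-m}$, and $\omega\{|z|\le L\}\le m$.

Let $f$ be a unit vector with $E_mf=0$. Then $|f(z)|\le3\cdot2^{-m}$ on this set, while $|z-y|\ge L/2$ for $|z|>L$. Splitting the integral in Eq. (3.2) accordingly gives

$$|\langle f|u\rangle|\le3\cdot2^{-m}\sqrt m\,\|u\|+\frac2L\|(x-y)u\|.$$

Lemma 1 and $2^{-m}m^{3/2}\le1$ yield Eq. (5.1).

## Appendix B: Proof of Theorem 3

Put $m=\max(n-1,1)$, $\epsilon=27m^{-\gamma}$, and $\theta=\Delta\epsilon$. We prove Eq. (5.2) with $160\theta$ in place of $\eta_n$. This suffices because $m\ge(n+1)/3$. The claim is trivial if $\theta>1/160$, so assume $\theta\le1/160$. Lemma 2 then applies.

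Besides Lemmas 1 and 2, we use $\|xf\|_F\le\Delta\|f\|_F$ and

$$\|f\|\le\lambda_k^{-1/2}\|f\|_F\ \ (f\in V_{k+1}),\qquad\|f\|_F\le\lambda_k^{1/2}\|f\|\ \ (E_kf=0).\tag{B1}$$

### 1. Splitting of $\mathcal K_1$

For $k\ge m$, define

$$U_k=\{u\in\mathcal K_1:E_ku=0\},\qquad W_k=\{w\in\mathcal K_1:xw\in V_{k+1}\}.$$

For $u\in U_k$, Lemma 2 and Eq. (B1) give, in turn,

$$\|u\|\le\epsilon\|xu\|,\qquad\|xu\|_F\le\theta\lambda_k^{1/2}\|xu\|,\qquad\|E_{k+1}xu\|\le\theta\|xu\|.\tag{B2}$$

The subspace $xU_k$ of $\mathcal K$ is closed and has codimension at most $k+1$. The second inequality and the min-max principle therefore imply

$$\lambda_{k+1}\le\theta^2\lambda_k\qquad(k\ge m).\tag{B3}$$

The third inequality gives $xU_k\cap V_{k+1}=\{0\}$. Hence $\mathcal K$ is the direct sum of $xU_k$ and $V_{k+1}$, the space $\mathcal K_1$ is the direct sum of $U_k$ and $W_k$, and $\dim W_k=k$.

It also follows that $u\mapsto E_{k+1}^\perp xu$ maps $U_k$ bijectively onto $E_{k+1}^\perp\mathcal K$, with

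$$\|xu\|\le2\|E_{k+1}^\perp xu\|.\tag{B4}$$

For any $f\in\mathcal K_1$, its $U_k$ component thus has $\mathcal K_1$ norm at most $2\|E_{k+1}^\perp xf\|$, which tends to zero. So $\bigcup_kW_k$ is dense in $\mathcal K_1$.

### 2. A basis for the spaces $W_k$

The map $E_k:W_k\to V_k$ is injective and hence bijective. For $w\in W_k$, Eq. (B1) and Lemma 2 give

$$\|xw\|\le\Delta\lambda_k^{-1/2}\|w\|_F,\qquad\|E_k^\perp w\|\le\theta\lambda_k^{-1/2}\|w\|_F.$$

Consequently $\|E_k^\perp w\|_F\le\theta\|w\|_F$ and $\|w\|_F\le2\|E_kw\|_F$.

For $l\ge0$, put $k(l)=\max(l+1,m)$, and define $w_l\in W_{k(l)}$ by $E_{k(l)}w_l=\phi_l$. If $w=\sum_{l:k(l)=k}c_lw_l$ and $|c|$ is the Euclidean norm of the coefficients, the preceding bounds give

$$\|E_k^\perp w\|\le\frac{2\theta|c|}{\sqrt{\lambda_k}},\qquad\|w\|\le\frac{4|c|}{\sqrt{\lambda_k}},\qquad\|xw\|\le\frac{2\Delta|c|}{\sqrt{\lambda_k}}.\tag{B5}$$

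We need one estimate for sums over $k$. If $\mathcal X$ is a Hilbert space and $Z_k\in\mathcal X\otimes E_k^\perp\mathcal K$ for finitely many $k\ge m$, then

$$\Big\|\sum_kZ_k\Big\|_{\mathcal X\otimes\mathcal L}\le2\Big(\sum_k\lambda_k\|Z_k\|_{\mathcal X\otimes\mathcal K}^2\Big)^{1/2}.\tag{B6}$$

To see this, write $Z_k=\sum_{i\ge0}z_{ki}\otimes e_{k+i}$. For fixed $i$, the terms with different $k$ are orthogonal, and $\|e_{k+i}\|_F^2\le\theta^{2i}\lambda_k$ by Eq. (B3). Summing over $i$ by the triangle inequality gives the factor $1/(1-\theta)\le2$.

Equation (B6) with $\mathcal X=\mathbb R$ and the first bound in Eq. (B5) show that $T:\phi_l\mapsto w_l$ extends to an operator on $\mathcal L$ with

$$\|T-1\|\le4\theta.\tag{B7}$$

In particular $T$ is injective, so $w_0,\dots,w_{k-1}$ is a basis of $W_k$.

### 3. The first inequality

Choose $u_l\in U_{k(l)}$, all but finitely many zero, and put

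$$v_l=E_{k(l)+1}^\perp xu_l,\qquad O=\sum_l(v_l\otimes\phi_l+\phi_l\otimes v_l),\qquad A^2=\sum_l\|xu_l\|^2.$$

By the bijection in Step 1, each $v_l$ can be any vector supported on the indices $k\ge\max(l+2,n)$. These matrices $O$ are therefore dense in the range of $\mathsf O_n$. The two sums in $O$ lie on opposite sides of the diagonal, so Eq. (B4) gives $A\le2\|O\|_\rho$.

Compare $O$ with the antiscore

$$R=\sum_lR[u_l,w_l]=\sum_l\big[(xu_l)\otimes w_l-u_l\otimes(xw_l)-(xw_l)\otimes u_l+w_l\otimes(xu_l)\big].\tag{B8}$$

Equations (B2) and (B7) give

$$\Big\|\sum(xu_l)\otimes w_l-\sum v_l\otimes\phi_l\Big\|_\rho\le5\theta A,\qquad\Big\|\sum u_l\otimes(xw_l)\Big\|_\rho\le\Delta\|T\|\epsilon A\le2\theta A.$$

Grouping terms by $k(l)$ and using Eqs. (B2), (B5), and (B6) with $\mathcal X=\mathcal K$ gives

$$\Big\|\sum(xw_l)\otimes u_l\Big\|_\rho\le4\theta A,\qquad\Big\|\sum w_l\otimes(xu_l)\Big\|_\rho\le\Delta\Big\|\sum w_l\otimes u_l\Big\|_\rho\le8\theta A.$$

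Finally, Eq. (B3) gives

$$\Big\|\sum\phi_l\otimes v_l\Big\|_\rho^2=\sum_l\frac{\|v_l\|_F^2}{\lambda_l}\le\theta^2A^2.$$

Adding the five bounds, we find

$$\|R-O\|_\rho\le20\theta A\le40\theta\|O\|_\rho.\tag{B9}$$

Any $S\in\mathcal M$ is orthogonal to $R$, so $|\langle S,O\rangle_\rho|\le40\theta\|S\|_\rho\|O\|_\rho$. This proves the first inequality.

### 4. The second inequality

By Theorem 1 and the density of $\bigcup_kW_k$, it suffices to treat finite combinations of the $R[w_i,w_l]$ with $i>l$. If $i\ge m$, then $w_i\in U_i\subseteq U_{k(l)}$. Every such combination is therefore $R+R'$, where $R$ has the form (B8) and $R'=(x-y)Y$ with an antisymmetric $Y\in W_m\otimes W_m$.

If $n\le2$, then $\dim W_m=1$ and $R'=0$. Otherwise $n=m+1$ and $xY(\cdot,y)\in V_n$, so Lemma 2 gives

$$\|E_n^\perp R'(\cdot,y)\|=|y|\,\|E_n^\perp Y(\cdot,y)\|\le\theta\|R'(\cdot,y)\|.$$

This controls the entries $R'_{kl}$ with $k\ge n$. An entry with $k<n\le l$ contributes no more to Eq. (3.3) than its transpose. Hence

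$$\|(1-\mathsf B_n)R'\|_\rho\le2\theta\|R'\|_\rho\le4\theta\|\mathsf B_nR'\|_\rho.$$

In either case, put $X=O+\mathsf B_nR'$. This is an orthogonal sum, and $\mathsf J_nX=0$. With Eq. (B9) we obtain $\|R+R'-X\|_\rho\le41\theta\|X\|_\rho$, and therefore $\|X\|_\rho\le2\|R+R'\|_\rho$. It follows that

$$\|\mathsf J_n(R+R')\|_\rho\le82\theta\|R+R'\|_\rho.$$

## Appendix C: Proof of Corollary 2

*Any size.* Choose $n\ge1$ of order $(1+\Delta)^{1/\gamma}$ with $\eta_n\le1/2$. Corollary 1 gives an influence operator with $\mathsf O_n\delta=0$ and $\|\delta\|_\rho^2\le4\tilde{\mathsf H}/3$.

Group the off-diagonal pairs $\{k,l\}$ inside the block by $k+l$ modulo $n$, and the remaining pairs $\{k-1,k\}$ by the parity of $k$. Each group consists of disjoint pairs. Together with the diagonal, this splits $\delta$ into $n+3$ orthogonal pieces. Each piece is diagonal in a basis that does not depend on $b$, made of vectors $e_k$ and $(e_k\pm e_l)/\sqrt2$.

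Measure in one of these bases at random, and report $\beta$ plus $n+3$ times the eigenvalue of the corresponding piece. This estimator is locally unbiased and has variance $(n+3)\|\delta\|_\rho^2$.

*Small objects, upper bound.* Equation (B3) and $\lambda_1\le1-\lambda_0\le\int(1-\Gamma^2)F\,dx$ give $\lambda_k/\lambda_{k-1}=O(\Delta^2)$ uniformly in $k\ge1$. Put

$$f_k^\pm=\sqrt{1-\Delta}\,e_k\pm\sqrt\Delta\,e_{k-1},\qquad M_k^\pm=\tfrac12|f_k^\pm\rangle\langle f_k^\pm|.$$

These effects and $(1-\Delta)|e_0\rangle\langle e_0|$ form a POVM. Assigning the values $\pm[\Delta(1-\Delta)]^{-1/2}$ to the outcomes $M_k^\pm$ estimates the mean of $X_k=|e_k\rangle\langle e_{k-1}|+|e_{k-1}\rangle\langle e_k|$ without bias. The second moment is

$$\frac{\lambda_k}\Delta+\frac{\lambda_{k-1}}{1-\Delta}=[1+O(\Delta)]\|X_k\|_\rho^2.$$

Different $k$ use disjoint outcomes, so these second moments add.

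Now take the tridiagonal $\delta$ of Corollary 1. With equal probabilities, use this POVM for its off-diagonal part or the basis $\{e_k\}$ for its diagonal part, and double the result. The variance is at most $[2+O(\Delta)]\tilde{\mathsf H}$.

*Small objects, lower bound.* We follow the argument of Gill and Massar [17]. Let $\mathcal I(S)$ be the Fisher information of $M$ in the direction $S\in\mathcal Y$. It is the supremum of $\sum_i\langle S,M_i\rangle_\rho^2/\operatorname{tr}\rho M_i$ over finite coarse-grainings $\{M_i\}$. Its square root is a seminorm bounded by $\|S\|_\rho$.

For $S\in\mathcal T$, the parameter $b=\mathsf DS$ has $\tilde{\mathsf H}=\|S\|_\rho^2$. The classical Cramér-Rao inequality then gives $\mathcal I(S)\ge\|S\|_\rho^2/\mathsf L(M)$.

Consider the unit vectors $S_1=|e_1\rangle\langle e_1|/\sqrt{\lambda_1}$ and $S_2=X_1/\sqrt{\lambda_0+\lambda_1}$. They are tridiagonal and have means $O(\Delta)$. By Theorem 3 they lie within $O(\Delta)$ of $\mathcal T$, so

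$$\mathcal I(S_1)+\mathcal I(S_2)\ge\frac2{\mathsf L(M)}-O(\Delta).$$

On the other hand, every effect $Q\ge0$ has $|Q_{01}|^2\le Q_{00}Q_{11}$, which implies

$$\langle S_1,Q\rangle_\rho^2+\langle S_2,Q\rangle_\rho^2\le\lambda_1Q_{11}^2+(\lambda_0+\lambda_1)Q_{00}Q_{11}\le\Big(1+\frac{\lambda_1}{\lambda_0}\Big)Q_{11}\operatorname{tr}\rho Q.$$

Summing over effects gives $\mathcal I(S_1)+\mathcal I(S_2)\le1+O(\Delta^2)$. Hence $\mathsf L(M)\ge2-O(\Delta)$.

## Appendix D: Proof of Theorem 4

The SPADE observable is $g(a^\dagger a)$ with $g(r)=4^jr(r-1)\cdots(r-j+1)$. It multiplies $x^re^{-x^2/8}$ by $g(r)$. For $i\ge1$, consider the antiscore

$$R=R[x^i\Gamma,x^{i-1}\Gamma]=(x-y)^2(xy)^{i-1}e^{-(x^2+y^2)/8}.$$

Applying $g(a^\dagger a)$ in the variable $x$ and then setting $x=y$ gives

$$\langle g(a^\dagger a)-\beta_{2j},R\rangle_\rho=[g(i+1)-2g(i)+g(i-1)]\int y^{2i}e^{-y^2/4}F\,dy.$$

If $j\ge2$, this is positive at $i=j-1$. The SPADE influence operator is then not in $\mathcal T$, so its variance exceeds $\tilde{\mathsf H}_{2j}$.

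The functions $x^i\Gamma$ are orthogonal in $\mathcal K$, with squared norms $4^ii!$, and translations are unitary. For a polynomial $p$, the kernel $h_p=p(x)p(y)\Gamma(x-y)$ therefore satisfies $\mathsf Dh_p=p^2$ and

$$\|h_p\|_\rho^2=\int p(y)^2\sum_i\frac{4^i}{i!}\,p^{(i)}(y)^2F(y)\,dy.\tag{D1}$$

SPADE corresponds to $p=x^j$. Keeping the terms $i=0$ and $i=j$, and using $\beta_{4j}\ge\beta_{2j}^2$, proves the first bound in Eq. (6.1).

Next take the Chebyshev polynomial $p_s(x)=T_s(x/\Delta)$. For $|y|\le\Delta$ we have $|p_s(y)|\le1$. Its zeros lie in $[-\Delta,\Delta]$, so its Taylor coefficient of $(x-y)^{s-t}$ is at most $(2/\Delta)^s\binom st(2\Delta)^t$ in modulus. Equation (D1) gives

$$\|h_{p_s}\|_\rho\le\Big(\frac4\Delta\Big)^s\sum_t\binom st\Delta^t\sqrt{(s-t)!}\le\Big(\frac4\Delta\Big)^s\sqrt{s!}\;e^{\Delta\sqrt s}.$$

The Chebyshev expansion of $x^{2j}$ and the identity $T_{2s}=2T_s^2-1$ give

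$$x^{2j}=\text{const}+4\Big(\frac\Delta2\Big)^{2j}\sum_{t=0}^{j-1}\binom{2j}t\,p_{j-t}(x)^2.$$

Using $\binom{2j}t\le(2j)^t/t!$ and $j!/(j-t)!\ge(j/e)^t$, we obtain

$$\tilde{\mathsf H}_{2j}^{1/2}\le4\Delta^j\sqrt{j!}\;e^{\Delta\sqrt j}\sum_t\frac{(\Delta\sqrt{ej}/2)^t}{t!}\le4\Delta^j\sqrt{j!}\;e^{2\Delta\sqrt j}.$$

This is the second bound. For the last claim, take $\Delta=\max\{|x|:x\in\operatorname{supp}F\}$, so that $\beta_{2j}^{1/j}\to\Delta^2$.

## Appendix E: Proof of Theorem 5

Admissible polynomials exist, because every monomial of $b$ is a product of two monomials of degree at most $j$. If $p_{\rm top}=0$, then $p(x,x)$ has degree at most $2j-2<\mu$, so $\kappa>0$.

Note that $\mu-j=\lfloor\mu/2\rfloor$ and that $\beta^2=O(\Delta^{2\mu})$ is negligible. For a kernel $h$, set

$$G(v)=\Delta^{j-\mu}h(\cdot,\Delta v)\in L^2(F_1;\mathcal K).$$

We must show that the minimum of $\|G\|^2$ subject to $\mathsf Dh=b$ tends to $\kappa$.

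### 1. Upper bound

Let $\mathcal S\subset\mathcal K$ consist of the functions with $\hat f\in C_c^\infty(\Omega)$. This space is invariant under translations and under multiplication by polynomials. Fix an even $\Gamma_*\in\mathcal S$ with $\Gamma_*(0)=1$. Its polynomial multiples realize any prescribed Taylor polynomial at the origin.

Let $p$ be a minimizer in Eq. (6.3). The kernel $\Delta^\mu p(x/\Delta,y/\Delta)\Gamma_*(x-y)$ equals $b$ on the whole diagonal, and it has

$$G(v)=p_{\rm top}(\cdot,v)\,\Gamma_*+O(\Delta).$$

We improve it by adding antiscores. Given $f\in\mathcal S$, $|\alpha|=j+2$, and $|\nu|\le j$, choose $i$ with $\alpha_i>0$, and put $u=x^\alpha f/x_i$ and $w=x^\nu\Gamma_*$. The symmetric kernel

$$\Delta^{\mu-j-|\nu|}(x_i-y_i)[u(x)w(y)-w(x)u(y)]$$

vanishes on the whole diagonal. Since $u(\Delta v)=O(\Delta^{j+1})$, it contributes $x^\alpha f\,v^\nu+O(\Delta)$ to $G$.

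The functions $x^\alpha f$ span a dense subspace of $\{g\in\mathcal K:g=O(|x|^{j+2})\}$. Indeed, if $g\in\mathcal K$ is orthogonal to all of them, every distributional derivative of $\hat g/q$ of order $j+2$ vanishes on $\Omega$. As $\Omega$ is connected, $\hat g/q$ is a polynomial of degree at most $j+1$. So $g$ is orthogonal to every function that is $O(|x|^{j+2})$.

The minimizer in Eq. (6.2) depends linearly on the polynomial. It has parity $(-1)^j$, because reflection is unitary on $\mathcal K$. The minimizer for $p_{\rm top}(\cdot,v)$ therefore differs from $p_{\rm top}(\cdot,v)\Gamma_*$ by a polynomial in $v$, of degree at most $j$, whose coefficients are $O(|x|^{j+2})$. Finitely many of the above antiscores approximate this difference to any accuracy. This proves the upper bound. The resulting kernels define observables that are unbiased for all compactly supported objects, as in the proof of Theorem 2.

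### 2. Lower bound

Let $h$ be the minimizer in Eq. (3.5). By the upper bound, $\|G\|=O(1)$. Let $G_\alpha(v)$ be the Taylor coefficients of $G(v)$ at the origin, which are bounded in $L^2(F_1)$. For $u,v\in\operatorname{supp}F_1$,

$$H(u,v)\equiv\Delta^{-\mu}h(\Delta u,\Delta v)=\sum_{|\alpha|\le j}u^\alpha H_\alpha(v)+O(\Delta)\|G(v)\|,\qquad H_\alpha=\Delta^{|\alpha|-j}G_\alpha.$$

The function $H$ is symmetric, and $H(v,v)=b(v)$.

Let $\Pi_i$ project $L^2(F_1)$ onto the orthocomplement of the polynomials of degree less than $i$. For $i\le j+1$, the expansion gives $(\Pi_i\otimes1)H=O(\Delta^{i-j})$. By symmetry, the same bound holds for $(1\otimes\Pi_i)H$. The monomials $u^\alpha$ are linearly independent in $L^2(F_1)$, so

$$\Pi_iH_\alpha=O(\Delta^{i-j})\qquad(|\alpha|\le j,\ i\le j+1).\tag{E1}$$

First take $i=j+1$. The polynomial $\sum_\alpha u^\alpha(1-\Pi_{j+1})H_\alpha(v)$ is within $O(\Delta)$ of $H$, both in $L^2(F_1\otimes F_1)$ and on the diagonal. It thus satisfies the finitely many linear conditions of admissibility up to $O(\Delta)$, and so it lies within $O(\Delta)$ of an admissible $p$. In particular, in $L^2(F_1)$,

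$$\sum_{|\alpha|=j}x^\alpha G_\alpha(v)=p_{\rm top}(x,v)+O(\Delta).$$

Next take $i=j-1$ in Eq. (E1). This gives $\Pi_{j-1}G_\alpha=O(\Delta)$ for $|\alpha|\le j-2$.

Let $G'$ be obtained from $G$ by applying $\Pi_{j-1}$ in $v$ and projecting onto parity $(-1)^j$ in $x$. Then $\|G'\|\le\|G\|$. The Taylor coefficients of $G'$ of order $j-1$ vanish, and those of lower order are $O(\Delta)$. They can be removed by an $O(\Delta)$ change of $G'$. The definition (6.2) then yields

$$\|G\|\ge\Big(\int\|(\Pi_{j-1}p_{\rm top})(\cdot,v)\|_q^2\,F_1(v)\,dv\Big)^{1/2}-O(\Delta).$$

By Eq. (6.4), $\Pi_{j-1}p_{\rm top}$ is the top part of another admissible polynomial. Hence $\|G\|\ge\sqrt\kappa-O(\Delta)$, which completes the proof.
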